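# Learning *k*-term-DNF formulas under butterfly distributions through an implicant test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Apolloni and Gentile that DNF formulas with a fixed number of terms are properly learnable from statistical queries under butterfly distributions. The statistics that suggest candidate terms can also certify that a candidate is contained in the target. With this test, one procedure handles both general and monotone formulas. It meets every resource bound of the original theorem, improves several of them, and never accepts a negative point.

*Keywords:* Proper learning; Statistical queries; DNF formulas; Prime implicants

## 1. Introduction

Suppose that an unknown rule accepts an object whenever the object fulfils one of $k$ lists of conditions. After watching the rule work on random objects, we would like to write down a rule of the same form that seldom disagrees with it. In Valiant's model [16] this task has three ingredients:

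- a distribution $P$ on $\{0,1\}^n$;
- a target $c$, which is a disjunction of at most $k$ monomials;
- an accuracy $\varepsilon$, to be reached by a hypothesis that is again a disjunction of at most $k$ monomials (*proper* learning).

For arbitrary $P$ and $k\ge2$ the task is intractable unless $\mathrm{RP}=\mathrm{NP}$ [13]. Positive results therefore restrict the distribution. Monotone formulas have been treated under the uniform distribution [12], and under distributions whose point masses have bounded ratios [14]. General formulas have also been treated under the latter [8, 11], and functions of $k$ terms under smooth distributions [15].

Apolloni and Gentile [2] introduced the wider family of *butterfly* distributions. Their main result, Theorem 6 of [2], gives proper statistical query learners for this family. The general learner may ask queries that read the whole example. The monotone learner is faster and its queries read only $O(k)$ bits. It requires a separate construction, with two families of inferred monomials, a pruning stage and a replacement stage.

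Our proof starts from a table that estimates $P(c\wedge s)$ for every monomial $s$ of at most $k$ literals. Call $s$ *void* if its entry is small. Then:

> A monomial that avoids all void monomials is contained in $c$. For monomials of non-negligible probability the converse also holds.

So the table can check its own candidates. In the monotone case every candidate we consider contains a term of $c$. Since that term is a prime implicant, a candidate that passes the check must equal it. No separate construction is needed.

Section 2 fixes the model. Section 3 proves the properties of the table. Section 4 gives the algorithm, proves the theorem and compares the proof with earlier ones. Section 5 concludes.

## 2. Preliminaries

Throughout, $k\ge1$ is a constant, $0<\varepsilon\le 1$, and $P$ is a distribution on $X_n=\{0,1\}^n$.

**Definition 1** (Kearns [10]; Apolloni and Gentile [2]). A *statistical query* $\langle\psi;\tau\rangle$ consists of a predicate $\psi$ of a labelled example $(v,c(v))$ and an accuracy $\tau>0$. Its answer differs from the probability of $\psi$ by less than $\tau$.

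A class is *polynomially SQ-learnable* under a family of distributions if an algorithm using such queries always outputs an $h$ with $P(h\ne c)<\varepsilon$, and its running time, the time to evaluate each $\psi$, and each $1/\tau$ are polynomial in $n$ and $1/\varepsilon$. In the *poly-relaxed* version, success is required, for each polynomial $p$, only when $\varepsilon\ge1/p(n)$ and $n$ is large enough.

As in [2], calling the oracle costs unit time once the query has been written.

### 2.1. The learning problem

We write $l^c$ for the negation of a literal $l$. A *monomial* $\mu$ is the conjunction of a set $\mathrm{set}(\mu)$ of literals with no complementary pair. The empty conjunction is allowed. We identify a formula with the set of points satisfying it. Thus two monomials *meet* exactly when no literal of one is negated in the other, and $\nu\subseteq\mu$ exactly when $\mathrm{set}(\mu)\subseteq\mathrm{set}(\nu)$.

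A *$k$-term-DNF formula* is a disjunction of at most $k$ monomials, its *terms*. It is *monotone* if no variable is negated. An *implicant* of $c$ is a monomial contained in $c$. It is *prime* if no larger monomial is an implicant.

For the analysis, delete literals and terms from the target formula for as long as this leaves its function unchanged. This preserves monotonicity, and afterwards:

- **(N1)** every term is a prime implicant of $c$;
- **(N2)** every term contains a point that lies in no other term.

## 3. Butterfly distributions and a table of statistics

### 3.1. Butterfly distributions

**Definition 2** (Apolloni and Gentile [2]). Let $q\ge1$ be polynomial in $n$. The distribution $P$ is $\mathrm{but}(k,q)$ if there is a superpolynomially small $\alpha=\alpha(n)\ge0$ such that, for $n$ large enough,

$$P(\mu\wedge s)\ge P(\mu)/q \tag{1}$$

whenever $\mu$ is a monomial with $P(\mu)\ge\alpha/k$ and $s$ is a monomial of at most $k$ literals that meets $\mu$.

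Our $q$ is the $q^*$ of [2]. From now on $n$ is such that (1) holds.

### 3.2. The implicant test

We need one combinatorial fact.

**Lemma 1.** *If a point $v$ lies in none of the monomials $\mu_1,\dots,\mu_j$, then some monomial $s$ of at most $j$ literals contains $v$ and meets none of them. Each literal of $s$ negates a literal of some $\mu_i$.*

**Proof.** Choose from each $\mu_i$ a literal that is false at $v$, and let $s$ be the conjunction of their negations. □

Fix $\tau>0$ with $2q\tau\ge\alpha/k$. For each monomial $s$ of at most $k$ literals, let $w(s)$ be the answer to the query $\langle v\in c\wedge s;\tau\rangle$.

**Definition 3.** A monomial $s$ of at most $k$ literals is *void* if $w(s)\le\tau$. A monomial $\mu$ of any length is *clean* if it meets no void monomial, and *heavy* if $P(\mu)\ge2q\tau$.

Note that a monomial of at most $k$ literals that does not meet $c$ is always void.

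**Lemma 2.** *Every clean monomial is an implicant of $c$. Every heavy implicant of $c$ is clean.*

**Proof.** Suppose $\mu$ contains a point $v\notin c$. Lemma 1, applied to the terms of $c$, gives an $s$ of at most $k$ literals that contains $v$ and does not meet $c$. This $s$ is void and meets $\mu$, so $\mu$ is not clean.

Now let $\mu$ be a heavy implicant, and let $s$ have at most $k$ literals and meet $\mu$. By (1), $P(c\wedge s)\ge P(\mu\wedge s)\ge2\tau$. Hence $w(s)>\tau$, and $s$ is not void. □

### 3.3. Reading terms from the table

For a monomial $s$ of fewer than $k$ literals, put

$$F(s)=\{\,l:\ \text{the variable of } l \text{ does not occur in } s,\ \text{and } s\wedge l^c \text{ is void}\,\}.$$

**Lemma 3.** *Let $t$ be a heavy term of $c$, and let $s$ range over the monomials of fewer than $k$ literals that meet $t$.*

(a) *For every such $s$, $F(s)\subseteq\mathrm{set}(t)$.*

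(b) *For some such $s$, $\mathrm{set}(t)=F(s)\cup R$ with $R\subseteq\mathrm{set}(s)$. If $c$ is monotone we can take $R=\emptyset$.*

**Proof.** (a) Let $l\in F(s)$. By Lemma 2, $t$ does not meet the void monomial $s\wedge l^c$. Since $t$ meets $s$, it must contain the literal $l$.

(b) Apply Lemma 1 to the other terms of $c$ and the point of $t$ given by (N2). The resulting $s$ has fewer than $k$ literals, meets $t$, and meets no other term. Put $R=\mathrm{set}(t)\cap\mathrm{set}(s)$.

Let $l\in\mathrm{set}(t)-R$. Its variable does not occur in $s$, because $s$ meets $t$. The monomial $s\wedge l^c$ meets no term of $c$, so it is void and $l\in F(s)$. Together with (a), this gives the equality. If $c$ is monotone, all literals of $s$ are negated variables, so $R=\emptyset$. □

## 4. The learning algorithm

### 4.1. Survey of the algorithm

The procedure receives $n$, $k$, $q$ and $\varepsilon$. It lists the candidates suggested by Lemma 3 and keeps the clean ones. For monotone targets, use the two alternatives in square brackets.

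> **LEARN**
>
> 1. Put $\beta=\varepsilon/(4kq)$ and $\tau=\beta$ [$\tau=\beta/(4kq)$]. Query all the values $w(s)$.
> 2. Start with $H=\emptyset$. **For each** $s$ of fewer than $k$ literals with $w(s)>\beta$, and **for each** $R\subseteq\mathrm{set}(s)$ [only $R=\emptyset$]: **if** $F(s)\cup R$ is the literal set of a clean monomial, **then** add that monomial to the set $H$.
> 3. **If** $H$ has at most $k$ members, **return** their disjunction.
> 4. Otherwise query $\langle v\in c-h;\varepsilon/4\rangle$ for each disjunction $h$ of $k$ members of $H$, and **return** an $h$ with the smallest answer.

The requirement $2q\tau\ge\alpha/k$ of Section 3.2 now reads

$$\alpha\le\varepsilon/2\qquad[\,\alpha\le\varepsilon/(8kq)\,]. \tag{2}$$

### 4.2. Analysis of the procedure

Call a term $t$ of $c$ *relevant* if $P(t)\ge\varepsilon/(2k)=2q\beta$.

**Lemma 4.** *Assume* (2).

(a) *$H$ consists of implicants of $c$ and contains every relevant term.*

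(b) *In the monotone case, every member of $H$ is a term of $c$.*

**Proof.** (a) The members of $H$ are clean, so they are implicants by Lemma 2. A relevant term $t$ is heavy, since $\tau\le\beta$, and is therefore clean. Take $s$ and $R$ from Lemma 3(b). By (1), $P(c\wedge s)\ge P(t)/q\ge2\beta$, so $w(s)>2\beta-\tau\ge\beta$. Hence step 2 adds $t$ to $H$.

(b) Let $\mu\in H$ come from $s$, so that $\mathrm{set}(\mu)=F(s)$. We have

$$P(c\wedge s)>\beta-\tau\ge\beta/2=k\cdot2q\tau .$$

The set $c\wedge s$ is covered by the at most $k$ terms that meet $s$, so one of them, say $t$, is heavy. Lemma 3(a) gives $t\subseteq\mu$, and part (a) gives $\mu\subseteq c$. By (N1), $\mu=t$. □

### 4.3. The cost of learning

**Theorem 1.** *Under $\mathrm{but}(k,q)$ distributions with $q$ known, $k$-term-DNF formulas are polynomially poly-relaxedly SQ-learnable by $k$-term-DNF hypotheses, and monotone $k$-term-DNF formulas are so learnable by monotone $k$-term-DNF hypotheses. If $\alpha=0$, the relaxation is unnecessary.*

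*More precisely, whenever* (2) *holds,* LEARN *returns such a hypothesis $h$ with $h\subseteq c$ and $P(c-h)<\varepsilon$, at the following costs.*

| | Query evaluation | Inverse accuracy | Running time |
|---|---|---|---|
| General | $O(nk)$ | $4kq/\varepsilon$ | $O(n^{k^2-k+1})$ |
| Monotone | $O(k)$ | $16k^2q^2/\varepsilon$ | $O(n^{2k-1})$ |

*Only the constants in the last column depend on $k$.*

**Proof.** *Correctness.* By Lemma 4(a), $h\subseteq c$. The terms that are not relevant have total probability less than $\varepsilon/2$. So any disjunction of members of $H$ that includes all relevant terms has error less than $\varepsilon/2$. Step 3 returns such a disjunction. If step 4 is reached, it tries one, and so its output has error less than $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. In the monotone case, Lemma 4(b) shows that the procedure stops at step 3 with a monotone formula.

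Condition (2) always holds if $\alpha=0$. If $\varepsilon\ge1/p(n)$, it holds for large $n$, because $q$ is polynomial and $\alpha$ is superpolynomially small.

*Costs.* Step 1 asks $O(n^k)$ queries of accuracy $\tau$, each reading the label and at most $k$ bits. Step 2 considers $O(n^{k-1})$ pairs $(s,R)$. For each pair, time $O(n^k)$ suffices to write the candidate as an array, test it against every void monomial, and compare it with the members of $H$. Steps 1–3 thus take time $O(n^{2k-1})$.

Step 4 occurs only in the general case. It asks $O(n^{k(k-1)})$ queries of accuracy $\varepsilon/4\ge\tau$, each written and evaluated in time $O(nk)$. Finally, $2k-1\le k^2-k+1$ for every integer $k$. □

This completes the proof of the theorem of [2], with no appeal to any outside result. As an optional addition, the same test makes the exponent linear in $k$ for general formulas too. For this we use the theorem of Chandra and Markowsky [5] that a function with a $k$-term-DNF formula has at most $2^k$ prime implicants.

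**Corollary 1.** *If $\alpha\le\varepsilon/4$, the general case can be solved in time $O(n^{2k})$, with query evaluation time $O(nk)$ and inverse accuracy $8kq/\varepsilon$.*

**Proof.** Run steps 1 and 2 with $\tau=\beta/2$, so that heavy means probability at least $\varepsilon/(4k)$. Lemma 4(a) still holds, since its proof needs only $\tau\le\beta$ and $2q\tau\ge\alpha/k$. For each $\mu\in H$, query $\langle v\in\mu;\varepsilon/(8k)\rangle$. Discard $\mu$ if the answer is at most $3\varepsilon/(8k)$, or if deleting one of its literals leaves a clean monomial. This takes time $O(n^{k-1}\cdot n\cdot n^k)$.

Relevant terms survive, by (N1) and Lemma 2. Every survivor is heavy. It is also prime, since otherwise deleting some literal would leave a heavy implicant, which is clean. So at most $2^k$ monomials survive. Steps 3 and 4 now take time $O(n)$ and are correct as before. □

### 4.4. Comparison with earlier work

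Theorem 6 of [2] states the following bounds.

| | Query evaluation | Inverse accuracy | Running time |
|---|---|---|---|
| General | $O(nk)$ | $O(kq/\varepsilon)$ | $O\big(k2^{k^2}(e/k)^{k^2+k}n^{k^2+1}+(4e/k)^kn^{k+2}\big)$ |
| Monotone | $O(k)$ | $O(k^5q^3/\varepsilon)$ | $O\big(k(e/k)^kn^{k+2}+(e/k)^{2k}n^{2k+1}\big)$ |

Theorem 1 meets all six. Its running times have strictly smaller exponents of $n$, which absorbs any factor depending on $k$ once $n$ is large. As in [2], the general simulations of Kearns [10] and Decatur [7] turn the procedure into PAC learners that tolerate noise.

Several ingredients are borrowed.

- The monomial $s$ of Lemma 3(b) is the negated form of a *discriminant*. This device goes back to Angluin [1] and is used in [3, 8, 2]. Related restrictions appear in [4], and as *seeds* in [9].
- Inferring $F(s)$, trying every $R$, and the search of step 4 follow [2].
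- The complement of the union of the void monomials is a statistical query form of Valiant's $k$-CNF hypothesis [16]. Lemma 1 is the familiar reason why a $k$-term DNF is a $k$-CNF [13].
- Liśkiewicz, Lutter and Reischuk [11] also pass from a $k$-CNF to maximal monomials, to learn without false positives under distributions with bounded ratios. Their work is the closest in spirit to Corollary 1. For background on prime implicants see [6].

The simplification comes from Lemma 2 and its use in Lemma 4(b). The direct way to test a candidate $\mu$ is to ask for $P(\mu-c)$. That query may read $n$ bits, which the monotone bound forbids. The monotone algorithm of [2] therefore never tests containment. It grades discriminants at two levels, infers monomials at two accuracies, prunes the first family, and replaces its members by members of the second. The analysis occupies Lemmas 9–12 and Corollary 1 there, in addition to Lemmas 3–8 for the general case. Our Lemma 2 tests containment with no further query, and that whole construction reduces to the inclusions $t\subseteq\mu\subseteq c$.

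**Remark 1.** The test also avoids a defect of the replacement stage FILTER.M as printed in [2]. Take the uniform distribution, $k=3$, $q=8$, $\varepsilon=3/32$ and exact answers. Let $c=T+yA+yB$, where $T$, $A$, $B$ are conjunctions of 10, 15 and 15 variables, all distinct and different from $y$.

The two thresholds of EMPTY.M are then $2^{-10}$ and $2^{-14}/9$. Only the empty discriminant passes the higher one, and it yields the empty conjunction. A single variable of $T$ passes the lower one and yields the test monomial $y$. The discriminants of $yA$ and $yB$ give probability $2^{-18}$ and are rejected, so no test monomial adds literals to $y$. If FILTER.M scans $y$ before $T$, it outputs $y$, whose error is about $1/2$. The statement of the theorem in [2] is unaffected, as Theorem 1 shows.

## 5. Conclusions and open problems

Under a butterfly distribution, the probabilities $P(c\wedge s)$ for monomials $s$ of at most $k$ literals both reveal the relevant terms of $c$ and certify them as implicants. For monotone formulas this finishes the learning task with one non-adaptive round of queries. For general formulas it remains only to choose $k$ of the certified monomials.

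We leave two questions open:

1. Can query evaluation time $O(k)$ and inverse accuracy $O(kq/\varepsilon)$ be achieved together by a polynomial-time proper learner?
2. Can monotone formulas with a number of terms growing with $n$ be properly learned in polynomial time under a condition like (1)?

## References

[1] D. Angluin, Learning k-term DNF formulas using queries and counterexamples, Technical Report RR-559, Department of Computer Science, Yale University, 1987.

[2] B. Apolloni, C. Gentile, P-sufficient statistics for PAC learning k-term-DNF formulas through enumeration, Theoret. Comput. Sci. 230 (2000) 1–37.

[3] A. Blum, S. Rudich, Fast learning of k-term DNF formulas with queries, Proc. 24th STOC, 1992, pp. 382–389.

[4] A. Blum, M. Singh, Learning functions of k terms, Proc. 3rd COLT, 1990, pp. 144–153.

[5] A.K. Chandra, G. Markowsky, On the number of prime implicants, Discrete Math. 24 (1978) 7–11.

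[6] Y. Crama, P.L. Hammer, Boolean Functions: Theory, Algorithms, and Applications, Cambridge University Press, 2011.

[7] S.E. Decatur, Statistical queries and faulty PAC oracles, Proc. 6th COLT, 1993, pp. 262–268.

[8] M. Flammini, A. Marchetti-Spaccamela, L. Kučera, Learning DNF formulae under classes of probability distributions, Proc. 5th COLT, 1992, pp. 85–92.

[9] L. Hellerstein, D. Kletenik, L. Sellie, R. Servedio, Tight bounds on proper equivalence query learning of DNF, arXiv:1111.1124, 2011.

[10] M. Kearns, Efficient noise-tolerant learning from statistical queries, Proc. 25th STOC, 1993, pp. 392–401.

[11] M. Liśkiewicz, M. Lutter, R. Reischuk, Proper learning of k-term DNF formulas from satisfying assignments, ECCC Report TR17-114, 2017.

[12] T. Ohguro, A. Maruoka, A learning algorithm for monotone k-term DNF, RIMS Kôkyûroku 731, Kyoto University, 1990.

[13] L. Pitt, L.G. Valiant, Computational limitations on learning from examples, J. ACM 35 (1988) 965–984.

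[14] Y. Sakai, A. Maruoka, Learning k-term monotone Boolean formulae, Proc. 3rd ALT, 1992, pp. 197–207.

[15] Y. Sakai, E. Takimoto, A. Maruoka, Proper learning algorithm for functions of k terms under smooth distributions, Inform. Comput. 152 (1999) 188–204.

[16] L.G. Valiant, A theory of the learnable, Commun. ACM 27 (1984) 1134–1142.
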